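\documentclass[a4paper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\sstar}{\bm{\sigma}^\star}
\newcommand{\shat}{\hat{\bm{\sigma}}}
\newcommand{\obs}{\bm{Y}}
\newcommand{\noise}{\bm{W}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\dbl}{\delta_{\mathrm{bl}}}
\newcommand{\dcap}{\delta_{\mathrm{cap}}}
\newcommand{\uimf}{u_{\mathrm{IMF}}}

\title{Spherical Caps and the Kostlan--Shub--Smale Field:\\ an Elementary Proof of the Error Bound for Tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the non-asymptotic error bound of Aza\"is, Dalmao and De Castro for the profile maximum likelihood estimator in rank-$R$ Spiked Tensor PCA. The error bound is the same, the range of levels is larger, and the failure probability is smaller. The original proof needs a sharp tail bound for the supremum of the Kostlan--Shub--Smale field, obtained from the Kac--Rice formula, random matrix theory and Hermite polynomials. We use none of these. The estimation error is controlled by the average of that supremum and a single Gaussian variable, and this averaging replaces the prefactor of a tail bound by twice its square root. A crude tail bound, read off from the area of a spherical cap, is then enough.
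\end{abstract}

\section{Introduction}

\subsection{Spiked tensor model and the profile MLE}

In Spiked Tensor PCA one observes a symmetric tensor of order $k$ and dimension $d$,
\begin{equation}\label{eq:model}
\obs=\lambda\sstar+\noise\,,
\end{equation}
and seeks the signal $\sstar$, which has unit Frobenius norm. Here $\lambda>0$, and $\noise$ is a standard Gaussian vector in the Euclidean space of symmetric tensors. Thus $\langle\noise,\bm\sigma\rangle\sim\mathcal N(0,1)$ for every symmetric $\bm\sigma$ with $\|\bm\sigma\|_F=1$.

For $R\ge1$ and $\kappa\in(0,1]$, let $\mathcal C_{R,\kappa}$ be the set of unit tensors of rank at most $R$ and \emph{coherence} at least $\kappa$. These are the unit tensors that can be written
\begin{equation}\label{eq:class}
\bm\sigma=\sum_{j=1}^{r}a_j\,t_j^{\otimes k}\,,\qquad r\le R\,,\quad t_j\in\Sph\,,\quad \lambda_{\min}(\bm G)\ge\kappa^2\,,\quad\text{where } G_{ij}=\langle t_i,t_j\rangle^k\,.
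\end{equation}
The \emph{profile maximum likelihood estimator} (profile MLE) $\shat$ is a maximizer of $\langle\obs,\cdot\rangle$ over $\mathcal C_{R,\kappa}$.

\subsection{Geometric reduction and the square-root gain}

The noise enters the estimation error through two quantities,
\begin{equation}\label{eq:MZ}
M:=\max_{\bt\in\Sph}|X(\bt)|\,,\qquad Z:=-\langle\noise,\sstar\rangle\,,
\end{equation}
where $X(\bt):=\langle\noise,\bt^{\otimes k}\rangle$ is the \emph{Kostlan--Shub--Smale} (KSS) field and $Z$ is standard Gaussian. Comparing the likelihoods of $\shat$ and $\sstar$ gives (Lemma~\ref{lem:basic})
\[
\|\shat-\sstar\|_F^2\le\frac{4\sqrt R}{\kappa\lambda}\cdot\frac{M+Z_+}{2}\,,\qquad Z_+:=\max(Z,0)\,.
\]
\citet{adc} work with $M$ in place of the average $(M+Z_+)/2$, and so they need a precise estimate of $\P\{M>u\}$. We keep the average. If the tail of a random variable is at most $A$ times the Gaussian tail, then the tail of its average with $Z_+$ is at most $2\sqrt A$ times the Gaussian tail (Lemma~\ref{lem:sqrt}). The target prefactor is proportional to $(\sqrt k\,u)^{d-1}$, so we can afford a prefactor proportional to $(ku^2)^{d-1}$ for $M$. A spherical cap already gives one proportional to $(ku)^{d-1}$.

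\subsection{Explicit failure probabilities and main theorem}

Set $n:=d-1$, $\rho:=\sqrt{k/(2(k-1))}$ and $\uimf:=\sqrt{2d-1}/\rho$. The failure probability of \citet{adc} is
\begin{subequations}\label{eq:constants}
\begin{equation}\label{eq:dmin}
\delta_{\min}(u):=4(k-1)^{n/2}\Big(\alpha_d\,\Phi_d(\rho,u)\,e^{-u^2/2}+\Psi_d(\rho,u)\,e^{-(1+\rho^2)u^2/2}\Big)\,,
\end{equation}
where, with $\Lambda:=1/(k-1)$, $c_j:=(2^jj!\sqrt\pi)^{-1/2}$ and $\mu_{2p}:=\sqrt{2\pi}\,(2p)!/p!$,
\begin{align}
\alpha_d&:=\tfrac12\sqrt{d/2}\;c_{d-1}c_d\,\mu_d\quad(d\text{ even})\,,\qquad \alpha_d:=1/\mu_{d-1}\quad(d\text{ odd})\,,\\
\Phi_d(\rho,u)&:=\sum_{j=0}^{\lfloor(d-2)/2\rfloor}2\rho\,(2\Lambda)^j\frac{(d-2)!!}{(d-2j-2)!!}(2\rho u)^{d-2j-2}+\frac{\mathbf 1_{\{d\text{ odd}\}}}{u}(2\Lambda)^{n/2}(d-2)!!\,,\\
\Psi_d(\rho,u)&:=\frac{c_0^2}{(1+\rho^2)u}+\sum_{j=1}^{n}c_j^2\,\frac{(2\rho)^{2j}u^{2j-1}}{1+\rho^2-(2j-1)/u^2}\,.
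\end{align}
\end{subequations}
Only the term $j=0$ of $\Phi_d$ will matter. Its contribution to $\delta_{\min}$ is twice their \emph{asymptotic baseline} $\dbl$, in terms of which we define our own failure probability $\dcap$:
\begin{equation}\label{eq:dcap}
\dbl(u):=\frac{\sqrt2}{\Gamma(d/2)}\Big(\frac k2\Big)^{n/2}u^{n-1}e^{-u^2/2}\,,\qquad
\dcap(u):=\frac4{\sqrt3}\Big(\frac{en}{2u^2}\Big)^{n/4}\dbl(u)\,.
\end{equation}

\begin{theorem}[Non-asymptotic estimation error bound]\label{thm:main}
Assume $k,d\ge3$, $R\ge1$ and $\sstar\in\mathcal C_{R,\kappa}$. If $u\ge\sqrt{2(d-1)}$, then the profile MLE satisfies
\begin{equation}\label{eq:main}
\|\shat-\sstar\|_F^2\le\frac{4\sqrt R\,u}{\kappa\lambda}
\end{equation}
with probability at least $1-\dcap(u)$, and
\begin{equation}\label{eq:compare}
\dcap(u)<2\,\dbl(u)\le\delta_{\min}(u)\,.
\end{equation}
In particular, \eqref{eq:main} holds with probability at least $1-\delta_{\min}(u)$ for every $u\ge\uimf$.
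\end{theorem}

The last assertion is Theorem~1 of \citet{adc}. The proof, in Section~\ref{sub:proof}, uses the three lemmas of Section~\ref{sec:tails} and the deterministic Lemma~\ref{lem:basic}. The ratio $\dcap/\delta_{\min}$ is exponentially small in $d$, uniformly over the range of $u$, and it is $O(u^{-(d-1)/2})$ as $u\to\infty$.

\subsection{Related work and contributions}

The rank-one model is due to \citet{mr}, who bounded the error of the MLE by the spectral norm of the noise. \citet[Lemmas~8 and~9]{adc} carry out this reduction at rank $R$ under the coherence constraint. Lemma~\ref{lem:basic} is their argument, except that the noise at the signal is not bounded by a supremum. They then prove $\P\{M>u\}\le\delta_{\min}(u)$. This takes the Kac--Rice formula, the law of the conditional Hessian, Fyodorov's formula for the expected absolute determinant of a shifted Gaussian Orthogonal Ensemble, Mehta's expansion of the eigenvalue density, Szeg\H o's bound on Hermite zeros, and recurrences for Hermite tail integrals.

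The sequel \citet{adc2} keeps this derivation and adds a lower bound, which shows that the tail of the KSS supremum has the order of $\dbl(u)$ as $u\to\infty$. Hence $\dcap$ is not a tail bound for $M$. We do not reprove the sharp tail bounds or the complexity estimates of those two papers; our point is that the estimation theorem does not need them. For rank one and odd $k$, \citet{adc3} determine the sharp risk of the estimated direction as $\lambda\to\infty$, which is a different statement from Theorem~\ref{thm:main}.

Our bound on $M$ follows the method of \citet{sz}, see also \citet[Chapter~6]{kahane}: a polynomial is close to its maximum on a set that is not too small, and one integrates over that set. The closest version for tensors is \citet[Theorem~3.6]{kt}. They use a Lipschitz estimate and a spherical cap to compare the supremum at level $u$ with one value of the field at level $u/2$. Halving the level would spoil the exponent $u^2/2$, so we replace the Lipschitz estimate by a classical lemma of \citet{riesz}, whose zero-counting proof we recall. Other elementary bounds on the norm of a random tensor use nets \citep{ts} or moments \citep{dm}.

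\medskip\noindent
{\bf Contributions.} The individual tools are classical. What is new, to our knowledge, is \emph{(i)} the observation that keeping $Z$ apart makes a Salem--Zygmund bound strong enough to give the estimation theorem with its exact constants, and \emph{(ii)} the smaller failure probability $\dcap$ that results.

\subsection{Notation}

Throughout, $n=d-1$. The unit sphere has area $|\Sph|=2\pi^{d/2}/\Gamma(\frac d2)$, and the unit ball of $\mathbb R^n$ has volume $|\mathbb B^n|=\pi^{n/2}/\Gamma(\frac{d+1}2)$. Legendre's duplication formula reads
\begin{equation}\label{eq:dup}
2^n\,\Gamma\big(\tfrac d2\big)\,\Gamma\big(\tfrac{d+1}2\big)=\sqrt\pi\;n!\,.
\end{equation}
We write $\varphi$ for the standard Gaussian density and $\bar\Phi(x):=\int_x^\infty\varphi$ for its tail. Mills' inequality is
\begin{equation}\label{eq:mills}
x\,\bar\Phi(x)\le\int_x^\infty t\,\varphi(t)\,\mathrm dt=\varphi(x)\,.
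\end{equation}

\section{Spherical caps and Gaussian tail bounds}\label{sec:tails}

This section bounds the tail of $M$, and then the tail of a sum of two random variables.

\subsection{Cap bound for the KSS supremum}

On a great circle, $X$ is a trigonometric polynomial of degree at most $k$. Such a polynomial cannot fall from its peak faster than $\cos kt$.

\begin{lemma}[M.~Riesz's lemma]\label{lem:riesz}
Let $f$ be a real trigonometric polynomial of degree at most $k$, with $|f|\le1=f(0)$. Then $f(t)\ge\cos kt$ for $0\le t<\pi/k$.
\end{lemma}

\begin{proof}
It suffices to treat $(1-s)f(t)+s(1+\cos t)/2$ for $s\in(0,1)$ and let $s\to0$. So we may assume $|f|<1$ on $(0,2\pi)$. Suppose that $g(t):=\cos kt-f(t)$ is positive at some $t_0\in(0,\pi/k)$. Then $g$ alternates in sign along the $2k$ points $t_0,\pi/k,2\pi/k,\dots,(2k-1)\pi/k$, so it has at least $2k-1$ zeros in $(0,2\pi)$. Also $g(0)=g'(0)=0$, because both $f$ and $\cos kt$ attain their maximum $1$ at $0$. This makes $2k+1$ zeros in a period, counted with multiplicity. But $e^{ikt}g(t)$ is a nonzero polynomial of degree at most $2k$ in $e^{it}$, a contradiction.
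\end{proof}

\begin{lemma}[Cap bound]\label{lem:cap}
For $\varepsilon\in(0,1)$, set
\begin{equation}\label{eq:A}
\gamma:=\sqrt{1-\varepsilon^2}\,,\qquad
A:=\frac{|\Sph|}{|\mathbb B^n|}\Big(\frac k\varepsilon\Big)^n=2\sqrt\pi\,\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\Big(\frac k\varepsilon\Big)^n\,.
\end{equation}
Then $A\ge1$, and $\P\{\gamma M>z\}\le A\,\bar\Phi(z)$ for every $z\ge0$.
\end{lemma}

\begin{proof}
Let $\nu$ be the uniform probability measure on $\Sph$, and let $\tau:=\arcsin(\varepsilon)/k$. A cap of angular radius $\tau$ projects orthogonally onto an $n$-dimensional ball of radius $\sin\tau\ge\sin(k\tau)/k=\varepsilon/k$. Projection does not increase area, so the cap has $\nu$-measure at least $1/A$. In particular $A\ge1$.

Suppose that $\gamma M>z$, and pick $\bt_0$ with $|X(\bt_0)|=M$. For each unit vector $\bm v\perp\bt_0$, apply Lemma~\ref{lem:riesz} to $f(t)=X(\bt_0\cos t+\bm v\sin t)/X(\bt_0)$. This gives $|X|\ge M\cos k\tau=\gamma M>z$ on the cap of radius $\tau$ around $\bt_0$. Since $|X|$ is even, the same holds on the antipodal cap, and the two caps are disjoint because $\tau<\pi/2$. Therefore
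\[
\frac2A\,\mathbf 1_{\{\gamma M>z\}}\le\nu\{\bt:|X(\bt)|>z\}\,.
\]
Each $X(\bt)$ is standard Gaussian, so by Fubini's theorem the right-hand side has expectation $2\bar\Phi(z)$.
\end{proof}

\subsection{Square-root gain for a sum}

The next lemma is a union bound, with the level split so that the two events get the same bound. It does not require independence.

\begin{lemma}[Square-root gain]\label{lem:sqrt}
Let $A\ge1$, and let $U,V$ be random variables with $\P\{U>z\}\le A\,\bar\Phi(z)$ and $\P\{V>z\}\le\bar\Phi(z)$ for every $z\ge0$. Then, for every $w>0$,
\[
\P\{U+V>2w\}\le2\sqrt A\;\bar\Phi(w)\,.
\]
\end{lemma}

\begin{proof}
Put $p:=\sqrt A\,\bar\Phi(w)$. We may assume $p<1/2$, and then $p=\bar\Phi(y)$ for some $y\in(0,w]$. By~\eqref{eq:mills}, $(\log\bar\Phi)''(x)=\varphi(x)\big(x\bar\Phi(x)-\varphi(x)\big)/\bar\Phi(x)^2\le0$. So $\bar\Phi$ is log-concave, and $\bar\Phi(2w-y)\,\bar\Phi(y)\le\bar\Phi(w)^2$. Hence
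\[
\P\{U+V>2w\}\le\P\{U>2w-y\}+\P\{V>y\}\le\frac{A\,\bar\Phi(w)^2}{p}+p=2p\,.\qedhere
\]
\end{proof}

\section{Statistical analysis of the profile MLE}

\subsection{Likelihood comparison and rank reduction}

\begin{lemma}[Deterministic error bound]\label{lem:basic}
If $\sstar\in\mathcal C_{R,\kappa}$, then $\displaystyle\|\shat-\sstar\|_F^2\le\frac{2\sqrt R}{\kappa\lambda}\,(M+Z_+)$.
\end{lemma}

\begin{proof}
Both tensors have unit norm and $\langle\obs,\shat\rangle\ge\langle\obs,\sstar\rangle$. By~\eqref{eq:model},
\[
\frac\lambda2\,\|\shat-\sstar\|_F^2=\lambda\big(1-\langle\shat,\sstar\rangle\big)\le\langle\noise,\shat\rangle+Z\,.
\]
Decompose $\shat$ as in~\eqref{eq:class}. Then $1=\bm a^\top\bm G\bm a\ge\kappa^2\|\bm a\|_2^2$, so $\|\bm a\|_1\le\sqrt R/\kappa$ and
$\langle\noise,\shat\rangle=\sum_ja_jX(t_j)\le(\sqrt R/\kappa)\,M$.
Finally $Z\le(\sqrt R/\kappa)\,Z_+$, because $\sqrt R/\kappa\ge1$.
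\end{proof}

\subsection{Proof of the main theorem}\label{sub:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$\bullet$ \emph{Step 1: the failure probability.} Let $u>0$ and $\varepsilon\in(0,1)$, and take $\gamma$ and $A$ from~\eqref{eq:A}. If~\eqref{eq:main} fails, then $M+Z_+>2u$ by Lemma~\ref{lem:basic}, and so $\gamma M+Z_+>2\gamma u$. By Lemma~\ref{lem:cap}, we may apply Lemma~\ref{lem:sqrt} to $U=\gamma M$ and $V=Z_+$. This gives
\begin{equation}\label{eq:master}
\P\{\text{\eqref{eq:main} fails}\}\le2\sqrt A\;\bar\Phi(\gamma u)\,.
\end{equation}
It remains to compare constants.

\medskip\noindent
$\bullet$ \emph{Step 2: comparison with the baseline.} Let $u^2\ge2n$ and choose $\varepsilon^2:=n/(2u^2)\le1/4$. Then $\gamma^2\ge3/4$ and $\gamma^2u^2=u^2-n/2$, so~\eqref{eq:mills} gives $\bar\Phi(\gamma u)^2\le e^{n/2-u^2}/(2\pi\gamma^2u^2)$. In the following ratio the powers of $k$ cancel, and the equality uses~\eqref{eq:dup} and $u^2=n/(2\varepsilon^2)$:
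\[
\frac{A\,\bar\Phi(\gamma u)^2}{\dbl(u)^2}
\le\frac{2^n\,\Gamma(\frac d2)\,\Gamma(\frac{d+1}2)}{\sqrt\pi}\cdot\frac{e^{n/2}}{2\gamma^2\varepsilon^nu^{2n}}
=\frac{n!}{2\,(n/2)^n}\cdot\frac{(e\varepsilon^2)^{n/2}}{\gamma^2}
\le\frac43\,(e\varepsilon^2)^{n/2}\,.
\]
The last step is the arithmetic--geometric mean inequality $(n-1)!\le(n/2)^{n-1}$. Taking square roots, the right-hand side of~\eqref{eq:master} is at most $\dcap(u)$. Since $n\ge2$ and $e\varepsilon^2\le e/4<1$, we also have $\frac43(e\varepsilon^2)^{n/2}\le e/3<1$, which gives $\dcap(u)<2\dbl(u)$.

\medskip\noindent
$\bullet$ \emph{Step 3: comparison with $\delta_{\min}$.} As in \citet[Lemma~6]{adc}, the two expressions for $\alpha_d$ reduce to one. For odd $d$ we use~\eqref{eq:dup}, and for even $d$ we use $c_{d-1}=\sqrt{2d}\,c_d$. They give, respectively,
\[
\alpha_d=\frac{\Gamma(\frac{d+1}2)}{\sqrt{2\pi}\;n!}=\frac{\sqrt2}{2^d\,\Gamma(\frac d2)}\,,\qquad\qquad
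\alpha_d=\frac d2\,c_d^2\,\mu_d=\frac{\sqrt2}{2^d\,\Gamma(\frac d2)}\,.
\]
Every term of $\Phi_d$ and $\Psi_d$ is nonnegative, because $2j-1<2n\le u^2$ for $j\le n$. Keeping only the first term of $\Phi_d$, and using $(k-1)\rho^2=k/2$,
\[
\delta_{\min}(u)\ge4(k-1)^{n/2}\,\alpha_d\,(2\rho)^n\,u^{n-1}e^{-u^2/2}=2\,\dbl(u)\,.
\]
This proves~\eqref{eq:compare}. Finally $\rho\le1$, so $\uimf^2\ge2d-1>2n$, and every $u\ge\uimf$ is covered.
\end{proof}

\begin{remark}[A level for every confidence]
The bound~\eqref{eq:master} holds for all $u>0$ and is easy to invert. Take $\varepsilon^2=1/2$. The standard inequalities $\Gamma(x+\frac12)\le\sqrt x\,\Gamma(x)$ and $\bar\Phi(x)\le\frac12e^{-x^2/2}$, for $x>0$, give $A^2\le2\pi d\,(2k^2)^n$ and a failure probability at most $\sqrt A\,e^{-u^2/4}$. Hence, for every $\alpha\in(0,1)$, inequality~\eqref{eq:main} holds with probability at least $1-\alpha$ at the level
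\[
u=\sqrt{(d-1)\log(2k^2)+\log(2\pi d)+4\log(1/\alpha)}\,.
\]
This is the rate $\sqrt{d\log k+\log(1/\alpha)}$ of \citet[Remark~1]{adc}, where a closed-form level is given for exponentially small $\alpha$.
\end{remark}

\begin{thebibliography}{10}

\bibitem[Aza\"is et~al.(2026a)]{adc}
J.-M. Aza\"is, F.~Dalmao and Y.~De~Castro.
Non-asymptotic tail bounds for the Kostlan--Shub--Smale field: Tensor PCA and spherical $k$-spin complexity.
arXiv:2606.17665, 2026.

\bibitem[Aza\"is et~al.(2026b)]{adc2}
J.-M. Aza\"is, F.~Dalmao and Y.~De~Castro.
Non-asymptotic first- and second-order tail brackets for the Kostlan--Shub--Smale field and spherical $k$-spin complexity.
arXiv:2611.09459, 2026.

\bibitem[Aza\"is et~al.(2026c)]{adc3}
J.-M. Aza\"is, F.~Dalmao and Y.~De~Castro.
The $t$-spacing test for a spiked tensor.
arXiv:2611.37188, 2026.

\bibitem[Dartois and McKenna(2026)]{dm}
S.~Dartois and B.~McKenna.
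A moment-based approach to the injective norm of random tensors.
arXiv:2603.01342, 2026.

\bibitem[Kahane(1985)]{kahane}
J.-P. Kahane.
\emph{Some Random Series of Functions}, second edition.
Cambridge University Press, 1985.

\bibitem[Kozhasov and Tonelli-Cueto(2022)]{kt}
K.~Kozhasov and J.~Tonelli-Cueto.
Probabilistic bounds on best rank-one approximation ratio.
arXiv:2201.02191, 2022.

\bibitem[Richard and Montanari(2014)]{mr}
E.~Richard and A.~Montanari.
A statistical model for tensor PCA.
\emph{Advances in Neural Information Processing Systems} 27, 2014.

\bibitem[Riesz(1914)]{riesz}
M.~Riesz.
Eine trigonometrische Interpolationsformel und einige Ungleichungen f\"ur Polynome.
\emph{Jahresbericht der Deutschen Mathematiker-Vereinigung} 23:354--368, 1914.

\bibitem[Salem and Zygmund(1954)]{sz}
R.~Salem and A.~Zygmund.
Some properties of trigonometric series whose terms have random signs.
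\emph{Acta Mathematica} 91:245--301, 1954.

\bibitem[Tomioka and Suzuki(2014)]{ts}
R.~Tomioka and T.~Suzuki.
Spectral norm of random tensors.
arXiv:1407.1870, 2014.

\end{thebibliography}
\end{document}
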